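# Exact constants for model selection over VC-graph classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate $\eta(x)=\mathbb P\{Y=1\mid X=x\}$ from $n$ i.i.d. observations, using a sequence of countable classes of $[0,1]$-valued functions. The classes need not contain $\eta$, and the law of $X$ is arbitrary and unknown. We prove oracle inequalities with leading constant one whose remainders involve empirical covering numbers. For VC-graph classes the first-order constants in these remainders are optimal in the worst case. Specifically, let $t\ge1$, $V/n\to0$, $t/n\to0$ and $L=V\log(n/V)$. In the worst case over classes of graph dimension at most $V$, the minimax $(1-e^{-t})$-quantile of the excess squared error is asymptotic to $(\sqrt L+\sqrt t)^2/(2n)$ in the empirical norm. In the population norm it is the same for $t\le L$, but is asymptotic to $(L+t)/n$ for $t\ge L$. Our estimators are aggregates, and we make no claim of computational efficiency.

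## 1. Introduction

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be i.i.d. in $\mathbb R^d\times\{0,1\}$, with regression function $\eta$ and covariate distribution $\mu$. Write $\|\cdot\|$ for the $L_2(\mu)$ norm and $\|\cdot\|_n$ for its empirical version. Given models $\mathcal F_1,\mathcal F_2,\dots$, we want an estimator that does as well as the best compromise between approximation error and model size.

The source note [S] obtains such a compromise by penalized least squares, first in $\|\cdot\|_n$ and then in $\|\cdot\|$. Its bounds multiply the approximation error by a constant larger than one. They charge each model a multiple of the logarithm of its expected empirical covering number, divided by $n$. The note aims at small constants, with VC-graph classes as the main application. Here we determine the smallest possible ones. The answer is expressed by the functions

$$
\Psi(L,t)=\tfrac12\big(\sqrt L+\sqrt t\big)^2,\qquad
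\Phi(L,t)=\begin{cases}\Psi(L,t),&t\le L,\\ L+t,&t\ge L,\end{cases}
$$

where $L$ is the complexity of a model and $e^{-t}$ is the failure probability. The first governs the empirical norm and the second the population norm.

A leading constant of one with a fast remainder is in general out of reach for rules that select a member of the models (Juditsky, Rigollet and Tsybakov (2008)), so we aggregate. For a finite list of functions much is known. Optimal deviation rates are due to Audibert (2007), Lecué and Rigollet (2014) and Wintenberger (2017). In fixed design, the bound of Dai, Rigollet and Zhang (2012) for $M$ functions reads $(\log M+t)/n$ in our setting. In expectation, $(\log M)/(2n)$ follows from mixability; see Audibert (2009), and Høgsgaard, Rebeschini and Wegel (2026) for recent work on exponential weights.

For infinite classes and unknown $\mu$, the closest result that we know is that of Rakhlin, Sridharan and Tsybakov (2017, Theorems 3 and 6 and Remark 4). For one class with polynomial covering numbers of exponent $V$, they obtain leading constant one and remainder $C\{V\log(en/V)+t\}/n$, with $C$ unspecified. They also show that the order $V\log(en/V)/n$ is necessary. See also Liang, Rakhlin and Sridharan (2015). We replace this remainder by $\Phi(V\log(n/V),t)/n$, to first order. We do so adaptively over a sequence of models, and we prove that no smaller first-order term is possible for VC-graph classes.

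The main difficulty is to pass from finite lists to infinite classes without losing a constant factor. The usual device builds a net from part of the sample, as in Lugosi and Nobel (1999). To keep the constants, only a small fraction $\epsilon$ of the sample can be spent in this way. But a net of entropy $H$ built from $\epsilon n$ points is only guaranteed to be accurate to order $(H+t)/(\epsilon n)$ at new points, which exceeds the term we want to identify. We remove $H$ from the leading part of this error by using medians of three net elements, with a prior under which a triple costs little more than one element. We remove $t$ by averaging over all orderings of the sample.

Several ingredients are borrowed.

- The sequential rule is the defensive forecasting of Vovk (2007), with learning rates mixed as in Chernov and Vovk (2010).
- Correcting the online loss to obtain deviation bounds is the idea of Wintenberger (2017) and van der Hoeven, Zhivotovskiy and Cesa-Bianchi (2023).
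- Majorities and medians of three appear in Simon (2015), Aden-Ali, Høgsgaard, Larsen and Zhivotovskiy (2024) and Høgsgaard, Larsen and Zou (2026). Hanneke and Wang (2026) use randomized majorities to control information complexity.
- Our random choice of a net element is the exponential mechanism of McSherry and Talwar (2007). Averaging over orderings inside an exponential moment goes back to Hoeffding (1963).
- The lower bound starts from the spike priors of Donoho, Johnstone, Hoch and Stern (1992).

Section 2 treats a list of functions. Section 3 contains the model selection theorems and an application to neural networks. Section 4 shows that the constants are optimal. The approximation result for medians is proved in the last section.

## 2. Inequalities for a list of functions

For $s>0$ put

$$
a_s=\frac{1+s}2,\qquad b_s=\frac{1+1/s}2,\qquad B_s(L,t)=a_sL+b_st .
$$

Then $1/a_s+1/b_s=2$ and $b_s/a_s=1/s$. Moreover,

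$$
\Psi(L,t)=\inf_{s>0}B_s(L,t),\qquad \Phi(L,t)=\inf_{0<s\le1}B_s(L,t).
$$

For $p,g,y\in[0,1]$ let

$$
h(p,g,y)=(y-p)^2-(y-g)^2=2(g-p)(y-p)-(g-p)^2 .
$$

We use two corrected versions of this loss difference:

$$
\ell^{\rm e}_s=h+\frac{(g-p)^2}{2b_s}\quad(s>0),\qquad\qquad
\ell_s=-b_s\log\Big(1-\frac h{b_s}\Big)\quad(0<s<1).
$$

The second is finite because $|h|\le1<b_s$.

**Lemma 2.1.** *If $Y$ is Bernoulli with mean $p$, then $\mathbb E\exp\{\ell(p,g,Y)/a_s\}\le1$, both for $\ell=\ell_s^{\rm e}$ and for $\ell=\ell_s$.*

*Proof.* Put $z=g-p$ and drop the index $s$. Hoeffding's lemma gives

$$
\mathbb E e^{\ell^{\rm e}/a}\le\exp\Big\{\frac{z^2}a\Big(\frac1{2a}+\frac1{2b}-1\Big)\Big\}=1 .
$$

For the second claim, let $\kappa=1/s>1$ and $W=1-h(p,g,Y)/b$. We must show that $\mathbb EW^{-\kappa}\le1$, and may assume $z\ne0$. The two possible values of $W$ differ by $w=2|z|/b$. Since $2b=\kappa+1$,

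$$
\mathbb EW=1+z^2/b=1+(\kappa+1)w^2/8. \tag{2.1}
$$

Suppose that $\mathbb EW^{-\kappa}>1$, and choose $c>0$ with $\mathbb E(W+c)^{-\kappa}=1$. Let $u<u'=u+w$ be the possible values of $W+c$, so that $u\le1\le u'$. For a function $\phi$, let $\bar\phi$ be the affine function that agrees with $\phi$ at $u$ and $u'$. We claim that for $\phi(v)=e^{-\lambda v}$ with $\lambda>0$,

$$
\bar\phi(1)-\phi(1)\le\frac w8\{\phi'(u')-\phi'(u)\}. \tag{2.2}
$$

Indeed, let $U$ take values in $\{u,u'\}$ and satisfy $\mathbb E\phi(U)=\phi(1)$. Hoeffding's lemma gives $\mathbb EU-1\le\lambda w^2/8$. Also,

$$
\bar\phi(1)-\phi(1)=\bar\phi(1)-\bar\phi(\mathbb EU)=(\mathbb EU-1)\,\frac{\phi(u)-\phi(u')}w .
$$

Since $\lambda\{\phi(u)-\phi(u')\}=\phi'(u')-\phi'(u)$, this proves (2.2). That inequality is linear in $\phi$. It therefore also holds for

$$
\phi(v)=v^{1-\kappa}=\frac1{\Gamma(\kappa-1)}\int_0^\infty\lambda^{\kappa-2}e^{-\lambda v}\,d\lambda .
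$$

Set $c_2=w/(u^{-\kappa}-u'^{-\kappa})$. The function $v+c_2v^{-\kappa}$ has the same value, say $c_1$, at $u$ and $u'$. Hence $\mathbb E(W+c)=c_1-c_2$, and $\chi(v)=v^2+c_2v^{1-\kappa}$ has $\bar\chi(v)=c_1v$. By (2.2),

$$
\mathbb E(W+c)-1=\bar\chi(1)-\chi(1)\le\frac{w^2}4+\frac{(\kappa-1)w^2}8=\frac{(\kappa+1)w^2}8 .
$$

Comparison with (2.1) gives $c\le0$, a contradiction. ∎

**Proposition 2.2.** *Let $(g_j)$ be a countable list of measurable $[0,1]$-valued functions, with weights $w_j\ge0$ of sum at most one. Let $\mathcal S\subset(0,1)$ be finite. There are functions $p_i:\mathbb R^d\to[0,1]$, with $p_i$ determined by the list, the weights and the first $i-1$ observations, such that for every sample and every $s\in\mathcal S$,*

$$
\sum_jw_j\exp\Big\{\frac1{a_s}\sum_{i}\ell_s\big(p_i(X_i),g_j(X_i),Y_i\big)\Big\}\le|\mathcal S|. \tag{2.3}
$$

*The same holds with $\ell^{\rm e}_s$ in place of $\ell_s$, for any finite $\mathcal S\subset(0,\infty)$.*

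*Proof.* Let $W_{j,s}$ be $w_j/|\mathcal S|$ times the exponential in (2.3), computed from the first $i-1$ observations. We maintain $\sum_{j,s}W_{j,s}\le1$ by induction. For fixed $x$ set

$$
T_y(p)=\sum_{j,s}W_{j,s}\exp\{\ell_s(p,g_j(x),y)/a_s\},\qquad y=0,1.
$$

The exponentials are uniformly bounded, so $T_0$ and $T_1$ are continuous. Lemma 2.1 gives $pT_1(p)+(1-p)T_0(p)\le1$.

Let $p_i(x)$ be the smallest $p\in[0,1]$ with $T_1(p)\le T_0(p)$, or $1$ if there is none. This choice is measurable. If there is no such $p$, then $T_0(1)<T_1(1)\le1$. If the smallest is $0$, then $T_1(0)\le T_0(0)\le1$. Otherwise $T_0=T_1$ at $p_i(x)$, by continuity. In each case both values are at most one, which completes the induction. The proof for $\ell_s^{\rm e}$ is identical. ∎

## 3. Model selection

Let $\mathcal F_1,\mathcal F_2,\dots$ be nonempty countable classes of measurable functions from $\mathbb R^d$ to $[0,1]$. Countability only serves measurability: a class with a countable subclass that is dense for pointwise convergence can be replaced by that subclass. Fix weights $\pi_k>0$ with $\sum_k\pi_k\le1$, and radii $r_k\ge1$.

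For $I\subset[n]=\{1,\dots,n\}$ put

$$
\rho_I(f,g)=\sum_{i\in I}|f(X_i)-g(X_i)| .
$$

Let $N_k(I,r)$ be the least cardinality of a subset of $\mathcal F_k$ that has an element within $\rho_I$-distance $r$ of every $f\in\mathcal F_k$. Whenever we need such a minimal net, we take the first in a fixed enumeration of the finite subsets of $\mathcal F_k$. Define

$$
H_k=\log N_k([n],r_k),\qquad L_k=H_k+\log(1/\pi_k).
$$

For $r_k=1$, $H_k$ is the empirical $L_1$ entropy at radius $1/n$, the scale used in [S].

We begin with the empirical norm.

**Theorem 3.1.** *For every nonempty finite $\mathcal S\subset(0,\infty)$ there is an estimator $\hat\eta$ with the following property. For all $t>0$, conditionally on the covariates, with probability at least $1-e^{-t}$,*

$$
\|\hat\eta-\eta\|_n^2\le\inf_k\Big\{\inf_{f\in\mathcal F_k}\|f-\eta\|_n^2+\frac{\min_{s\in\mathcal S}B_s(L_k+\log|\mathcal S|,\,t)+2r_k}n\Big\}.
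$$

*The conditional expectation of the left side satisfies the same bound with $t=0$. If $q$ is a positive integer and $\mathcal S=\{j/q,\ q/j:1\le j\le q\}$, the minimum over $s$ is at most $(1+1/q)\,\Psi(L_k+\log 2q,\,t)$.*

*Proof.* Condition on the covariates. Apply Proposition 2.2 with $\ell^{\rm e}_s$ to the elements of minimal $r_k$-nets for $\rho_{[n]}$, giving weight $e^{-L_k}$ to each element of the $k$th net. Let $\hat\eta(x)$ be the average of the $p_i(X_i)$ with $X_i=x$, and set $\hat\eta=1/2$ off the sample.

Fix $k$ and $s$, and let $g$ minimize $\|g-\eta\|_n$ over the $k$th net. Then

$$
n\|g-\eta\|_n^2\le n\inf_{f\in\mathcal F_k}\|f-\eta\|_n^2+2r_k .
$$

Put $z_i=g(X_i)-p_i(X_i)$ and

$$
Z=\sum_{i=1}^n\Big\{\frac{2z_i(\eta(X_i)-Y_i)}{b_s}-\frac{z_i^2}{2b_s^2}\Big\}.
$$

Since $z_i$ depends only on earlier labels, Hoeffding's lemma gives $\mathbb Ee^Z\le1$. By convexity and (2.3),

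$$
\begin{aligned}
n\big(\|\hat\eta-\eta\|_n^2-\|g-\eta\|_n^2\big)&\le\sum_ih\big(p_i(X_i),g(X_i),\eta(X_i)\big)\\
&=\sum_i\ell^{\rm e}_s\big(p_i(X_i),g(X_i),Y_i\big)+b_sZ\\
&\le a_s(L_k+\log|\mathcal S|)+b_sZ .
\end{aligned}
$$

Now $\mathbb P\{Z>t\}\le e^{-t}$ and $\mathbb EZ\le0$. The resulting bound for each $(k,s)$ depends only on the covariates, so we may pass to the infimum without a union bound.

For the last claim, let $0<t\le L$ and round $\sqrt{t/L}$ up to a multiple $s$ of $1/q$. Then $B_s(L,t)\le\Psi(L,t)+L/(2q)\le(1+1/q)\Psi(L,t)$. The case $t>L$ follows from $B_s(L,t)=B_{1/s}(t,L)$. ∎

For example, take $\mathcal S=\{s\}$, $r_k=1$ and $\pi_k=2^{-k}$. Jensen's inequality gives, in terms of expected covering numbers,

$$
\mathbb E\|\hat\eta-\eta\|_n^2\le\inf_k\Big\{\inf_{f\in\mathcal F_k}\|f-\eta\|^2+\frac{(1+s)\{\log\mathbb EN_k([n],1)+k\log2\}+4}{2n}\Big\}.
$$

The choice $s=1$ in Theorem 3.1 gives the bound that the method of Dai, Rigollet and Zhang (2012) yields on the nets.

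We turn to the population norm. Let $q\ge12$ be an integer and $\epsilon=1/q$. We need one more quantity, the entropy at the fixed scale $\epsilon^7$:

$$
D_k=\max_{I\subset[n]}\log N_k\big(I,\ r_k+\epsilon^7|I|\big).
$$

Always $D_k\le H_k$. For a VC-graph class, $D_k$ is bounded independently of $n$. The next theorem is our main result.

**Theorem 3.2.** *Let $n\ge q$. There is an estimator $\hat\eta$, depending only on the data, $\epsilon$ and $(\mathcal F_k,\pi_k,r_k)_{k\ge1}$, with the following property. For every $(\mu,\eta)$, every $k$ and every $t>0$, with probability at least $1-e^{-t}$,*

$$
\|\hat\eta-\eta\|^2\le\inf_{f\in\mathcal F_k}\|f-\eta\|^2+\frac{(1+700\epsilon)\,\Phi(L_k,t)+48\epsilon^{-2}D_k+26\epsilon^{-3}r_k}{n}.
$$

*Proof.* Put $m=\lceil\epsilon n\rceil$ and $n'=n-3m\ge(1-6\epsilon)n$. Let $\mathcal S=\{\epsilon,2\epsilon,\dots,1-\epsilon\}$. For $s\in\mathcal S$ we have $a_s\le1$, $b_s\le q$ and $1-1/b_s\ge\epsilon/2$. In particular, $\ell_s$ is $(4/\epsilon)$-Lipschitz in $g$.

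*The estimator.* Fix an ordering $\sigma$ of the sample. Let $S_1,S_2,S_3$ be the first three blocks of $m$ indices, and let $T$ be the remaining $n'$ indices. From the covariates in the three blocks, Theorem 5.2 constructs for each $k$ a finitely supported probability $\Pi_k$ on triples $u=(u_1,u_2,u_3)\in\mathcal F_k^3$. Let $g_u$ be the pointwise median of $u$.

Apply Proposition 2.2 to the observations in $T$, in the order $\sigma$, with the functions $g_u$ and weights $\pi_k\Pi_k(u)$. This gives functions $p_i^\sigma$, $i\in T$. Define

$$
\hat\eta=\frac1{n!}\sum_\sigma\frac1{n'}\sum_{i\in T}p_i^\sigma .
$$

*A bound valid for every sample.* Fix $k$, $f\in\mathcal F_k$ and $s\in\mathcal S$. Theorem 5.2 provides a probability $K(\cdot\mid f)$ on triples that is at most $\exp(H_k+2\epsilon^{-3}r_k)\,\Pi_k$. From (2.3) and Jensen's inequality,

$$
\sum_uK(u\mid f)\sum_{i\in T}\ell_s\big(p^\sigma_i(X_i),g_u(X_i),Y_i\big)\le a_s(L_k+2\epsilon^{-3}r_k+\log q).
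$$

Replace $g_u$ by $f$ using the Lipschitz property, and average over $\sigma$. Part (ii) of Theorem 5.2 gives

$$
\begin{aligned}
\frac1{n!}\sum_\sigma\sum_{i\in T}\ell_s\big(p_i^\sigma(X_i),f(X_i),Y_i\big)\le{}& a_s(L_k+2\epsilon^{-3}r_k+\log q)\\
&+24\epsilon^{-2}(7\epsilon^3H_k+D_k+5r_k).
\end{aligned} \tag{3.1}
$$

*The probabilistic step.* Put $\Delta_i^\sigma=\|p_i^\sigma-\eta\|^2-\|f-\eta\|^2$. This is the conditional mean of $h(p_i^\sigma(X_i),f(X_i),Y_i)$ given the observations that precede $i$ in $\sigma$. The conditional mean of

$$
\exp\Big\{\frac{\Delta_i^\sigma-\ell_s(p_i^\sigma(X_i),f(X_i),Y_i)}{b_s}\Big\}
$$

is therefore $e^{\Delta_i^\sigma/b_s}(1-\Delta_i^\sigma/b_s)\le1$. Let $Z_s^\sigma$ be the sum of these exponents over $i\in T$. Then $\mathbb E\exp Z_s^\sigma\le1$.

By Jensen's inequality, the average $Z_s$ of $Z_s^\sigma$ over $\sigma$ also satisfies $\mathbb E\exp Z_s\le1$. Thus, with probability at least $1-e^{-t}$, we have $Z_s\le t+\log q$ for all $s\in\mathcal S$.

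By convexity, $n'(\|\hat\eta-\eta\|^2-\|f-\eta\|^2)$ is at most $b_sZ_s$ plus the left side of (3.1). Use $(a_s+b_s)\log q\le\epsilon^{-3}$, $r_k\ge1$ and $120\le10/\epsilon$. On the event above we obtain

$$
n'\big(\|\hat\eta-\eta\|^2-\|f-\eta\|^2\big)\le\min_{s\in\mathcal S}B_s(L_k,t)+168\epsilon H_k+24\epsilon^{-2}D_k+13\epsilon^{-3}r_k .
$$

*Collecting constants.* Let $s^*=\min(1,\sqrt{t/L_k})$, with $s^*=1$ if $L_k=0$. If $s^*\le1-\epsilon$, round it up to a point of $\mathcal S$. This increases $B_s$ by at most $\epsilon L_k/2$. Otherwise take $s=1-\epsilon$, which multiplies $B_{s^*}$ by at most $1/(1-\epsilon)$. Since $H_k\le L_k\le2\Phi(L_k,t)$, in both cases

$$
\min_{s\in\mathcal S}B_s(L_k,t)\le\frac{\Phi(L_k,t)}{1-\epsilon}.
$$

Together with $n/n'\le1+12\epsilon\le2$, this proves the stated bound with $f$ in place of the infimum. Finally, let $\|f-\eta\|$ decrease to its infimum along a sequence. The events on which the bound fails increase, so their union has probability at most $e^{-t}$. ∎

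The theorem applies to arbitrary classes, with entropies computed on the observed sample. The constant in front of $\Phi$ becomes visible when $D_k$ and $r_k$ are small compared with $\Phi(L_k,t)$. The other numerical constants are large, and we have not tried to optimize them.

Say that a class has *polynomial covering numbers* $(A,V)$, where $A\ge e$ and $V\ge1$, if the following holds. For every finitely supported probability $Q$ and every $\tau\in(0,1]$, the class contains a $\tau$-net in $L_1(Q)$ with at most $(A/\tau)^V$ elements.

The *graph dimension* of a class is the VC dimension of its subgraphs $\{(x,y):y<f(x)\}$. Haussler (1995, Corollary 3) proved that if this dimension is at most $V$, every $\tau$-separated subset of the class in $L_1(Q)$ has at most $e(V+1)(2e/\tau)^V$ elements. Such a class thus has polynomial covering numbers $(30,V)$.

**Corollary 3.3.** *Suppose that $\mathcal F_k$ has polynomial covering numbers $(A,V_k)$ for each $k$. Take $r_k=V_k$ and $n\ge q$, and put $\bar L_k=V_k\log(An/V_k)+\log(1/\pi_k)$. For every $t>0$, with probability at least $1-e^{-t}$, the estimator of Theorem 3.2 satisfies*

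$$
\|\hat\eta-\eta\|^2\le\inf_{k:\,V_k\le n}\Big\{\inf_{f\in\mathcal F_k}\|f-\eta\|^2+\frac{(1+700\epsilon)\,\Phi(\bar L_k,t)+100\,\epsilon^{-3}V_k\log A}n\Big\}.
$$

*The same bound holds for $\mathbb E\|\hat\eta-\eta\|^2$ with $\Phi(\bar L_k,t)$ replaced by $\bar L_k/2+\sqrt{\bar L_k}+1$.*

*Proof.* We have $L_k\le\bar L_k$ and $D_k\le V_k(\log A+7\log q)$. Since $q\ge12$,

$$
48\epsilon^{-2}D_k+26\epsilon^{-3}V_k\le100\epsilon^{-3}V_k\log A .
$$

The bound for each $k$ is now deterministic, so we may take the infimum over $k$. For the expectation, integrate the tail bound using $\Phi(L,t)\le L/2+\sqrt{Lt}+t$. ∎

**Example (neural networks).** Let $\varsigma:\mathbb R\to[0,1]$ be continuous and nondecreasing. Let $\mathcal F_k$ consist of the functions

$$
\sum_{j\le k}c_j\,\varsigma(\alpha_j\cdot x+\beta_j),\qquad \sum_j|c_j|\le1,
$$

truncated to $[0,1]$. We restrict to rational parameters, which does not change the approximation error.

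A single unit ranges over a class of graph dimension at most $d+1$. Take a $\tau/2$-net for each unit and a $\tau/2$-net for the coefficients in $\ell_1$. This gives at most $(60/\tau)^{k(d+1)}(5/\tau)^k$ functions. Corollary 3.3 therefore applies with $A=60$ and $V_k=k(d+2)$. With $\pi_k=2^{-k}$, the leading term of the expected remainder is the number of parameters times $\log(n/V_k)/(2n)$. No bound on the inner weights is needed.

**Remark.** The results of this section also hold for $Y\in[0,1]$ with $\eta(x)=\mathbb E(Y\mid X=x)$. Both $e^{\ell_s/a_s}$ and $e^{\ell^{\rm e}_s/a_s}$ are convex in $y$, so Proposition 2.2 extends to such responses. The other steps are unchanged.

## 4. Optimality of the constants

For a class $\mathcal F$ let $\mathcal E=\|\hat\eta-\eta\|^2-\inf_{f\in\mathcal F}\|f-\eta\|^2$. Define

$$
R_n(V,t)=\sup_{\mathcal F}\ \inf_{\hat\eta}\ \sup_{\mu,\eta}\ \inf\big\{x:\mathbb P\{\mathcal E>x\}\le e^{-t}\big\}.
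$$

The first supremum is over countable $[0,1]$-valued classes of graph dimension at most $V$. The estimator may depend on $\mathcal F$ and $t$. Define $R_n^{\rm e}(V,t)$ in the same way with $\|\cdot\|_n$ in place of $\|\cdot\|$.

**Theorem 4.1.** *Let the integer $V\ge1$ and the number $t\ge1$ depend on $n$, with $V/n\to0$ and $t/n\to0$. Put $L=V\log(n/V)$. Then*

$$
R_n(V,t)=(1+o(1))\frac{\Phi(L,t)}n,\qquad R_n^{\rm e}(V,t)=(1+o(1))\frac{\Psi(L,t)}n .
$$

*If the quantile is replaced by the expectation, both minimax values are $(1+o(1))L/(2n)$. The lower bounds hold even when $\eta\in\mathcal F$.*

*Proof.* We have $L\to\infty$ and $V=o(L)$. The upper bounds follow from Theorem 3.1 and Corollary 3.3 for a single model with $r_1=V$, by letting first $n$ and then $q$ tend to infinity.

For the lower bounds, fix $\delta\in(0,1/2)$ and an estimator. All $o(1)$ terms below are uniform over estimators.

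*Parameters.* Put

$$
R=\frac n{L+t},\qquad M=\Big\lfloor\frac R{\log R}\Big\rfloor,\qquad L'=V\log M .
$$

Then $R\to\infty$ and $R\le n/V$ for large $n$. Since $(L+t)/V\to\infty$,

$$
0\le L-L'=V\log\frac{L+t}V+V\log\log R+o(V)=o(L+t).
$$

If $t\le\sqrt L$, set $t_1=t_2=0$. Otherwise set $t_1=t$ for the empirical norm and $t_1=\min(t,L)$ for the population norm, and let $t_2=t-t_1$. In all cases, $\Psi(L',t_1)+t_2$ is asymptotic to the claimed value $\Psi(L,t)$ or $\Phi(L,t)$.

Let $N=n/(2M)$ and

$$
\theta_0=\sqrt{\frac{(1-\delta)L'}{2N}},\qquad \theta=\theta_0+\sqrt{\frac{(1-\delta)t_1}{2N}},\qquad w=\frac{(1-\delta)t_2}n .
$$

Then $N\theta^2=(1-\delta)\Psi(L',t_1)$. Also $\theta^2\le2M/R\to0$ and $w\le1/R$.

*The class.* Take distinct points $x_{v,i}$ ($v\le V$, $i\le M$) and $x'_{i,l}$ ($i\le M$, $l\le n$). We call $\{x_{v,i}:i\le M\}$ the $v$th block. Let $\mu_0$ put mass $1/(2VM)$ on each $x_{v,i}$ and mass $1/(2Mn)$ on each $x'_{i,l}$. For $\omega=(j,l)\in[M]^V\times[n]$, write $x'_\omega=x'_{j_1,l}$ and define

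$$
f_\omega(x_{v,i})=\tfrac12+\theta\,\mathbf 1\{i=j_v\},\qquad f_\omega(x'_\omega)=1,\qquad f_\omega=0\ \text{ elsewhere}.
$$

Consider the event, in $\omega$, that a given point lies in the subgraph of $f_\omega$. If it is not trivial, it has the form $\{j_v=i\}$ or $\{j_1=i,\ l=l'\}$. Among $V+1$ such events, two involve the same coordinate $j_v$, and these two are nested or disjoint. Hence $\mathcal F=\{f_\omega\}$ has graph dimension at most $V$.

Let $P_\omega$ be the law of the sample when $\eta=f_\omega$ and the design is $\mu_\omega=(1-w)\mu_0+w\,\delta_{x'_\omega}$. Let $Q_j$ be its law under the design $\mu_0$, with regression function $\frac12+\theta_0\mathbf 1\{i=j_v\}$ at $x_{v,i}$ and $0$ elsewhere. Let $Q$ be the joint law under which $\omega$ is uniform and the sample is drawn from $Q_j$. We show that the loss relative to $(\mu_\omega,f_\omega)$ is large under $Q$, and then change measure.

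We use the following estimate twice. Suppose that $Q'$ is obtained from $Q_j$ by replacing $\theta_0$ with $\theta'\in\{0,\theta\}$ at some of the points $x_{v,j_v}$, which together receive $N'$ observations on average. Then $\log(dQ_j/dQ')$ is a sum of $n$ i.i.d. terms. Each is $O(|\theta'-\theta_0|)$ and vanishes outside an event of probability $N'/n$. Expanding the Bernoulli divergence at $1/2$ shows that under $Q_j$ this sum has

$$
\text{mean }(2+o(1))N'(\theta'-\theta_0)^2\quad\text{and variance }O\big(N'(\theta'-\theta_0)^2\big). \tag{4.1}
$$

*Loss on the blocks.* Fix $v$ and put

$$
y_i=\frac{\hat\eta(x_{v,i})-1/2}\theta,\qquad \lambda_v=\sum_i\big(y_i-\mathbf 1\{i=j_v\}\big)^2 .
$$

If $\lambda_v<1-\delta$, then the set $\{i:y_i>\delta/2\}$ contains $j_v$ and has at most $1+4/\delta^2$ elements.

Replace $\theta_0$ by $0$ in block $v$. The sample is then independent of $j_v$, so the event $\{\lambda_v<1-\delta\}$ has probability at most $(1+4/\delta^2)/M$. By (4.1) with $N'=N/V$ and Chebyshev's inequality, the likelihood ratio for this replacement is at most $M^{1-\delta/2}$ with $Q$-probability $1-o(1)$. Consequently,

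$$
Q\{\lambda_v<1-\delta\}\le o(1)+(1+4/\delta^2)M^{-\delta/2}=o(1).
$$

Each point of the block receives $\nu=N/V$ observations on average, and $\nu/\log M\ge(L+t)/(2V)\to\infty$. By Chernoff's bound, all $M$ points receive at least $(1-\delta)\nu$ observations, except with probability at most $Me^{-\delta^2\nu/2}=o(1)$. Their $\mu_\omega$-masses are also at least $(1-\delta)\nu/n$.

These estimates are uniform in $v$. By Markov's inequality, with $Q$-probability $1-o(1)$, at least $(1-\delta)V$ blocks have both $\lambda_v\ge1-\delta$ and the stated counts. In either norm, the blocks then contribute to the squared error at least

$$
(1-\delta)^3N\theta^2/n=(1-\delta)^4\Psi(L',t_1)/n .
$$

*Loss on the remaining points.* This step concerns only the population norm. Let $I=\{l':\hat\eta(x'_{j_1,l'})>\delta\}$. Under $Q$, the index $l$ is uniform and independent of $I$. So with probability at least $1-1/\sqrt{\log R}$, either $l\notin I$ or $|I|>n/\sqrt{\log R}$.

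In the first case, $x'_\omega$ contributes at least $(1-\delta)^2w$. In the second case, for large $n$, the other points indexed by $I$ contribute at least

$$
\frac{(1-w)\,\delta^2(|I|-1)}{2Mn}\ge\frac{\delta^2\sqrt{\log R}}{8R}\ge w .
$$

Either way the contribution is at least $(1-\delta)^3t_2/n$.

*Change of measure.* With $Q$-probability at least $1-1/(2M)$, no observation falls at $x'_\omega$. On such samples, the ratio of the probabilities under $P_\omega$ and $Q_j$ is $(1-w)^ne^{-\Lambda}$. Here $\Lambda$ is the log-likelihood ratio in (4.1) with $\theta'=\theta$ and $N'=N$.

Either $t_1=0$ and $\Lambda=0$, or $t_1>\sqrt L\to\infty$. In both cases $\Lambda\le(1-\delta/2)t_1$ with $Q$-probability $1-o(1)$. Also $(1-w)^n\ge e^{-(1-\delta/2)t_2}$ for large $n$. Intersect all these events and average over $\omega$. It follows that for some $\omega$,

$$
P_\omega\Big\{\text{squared error}\ge(1-\delta)^4\,\frac{\Psi(L',t_1)+t_2}n\Big\}\ge(1-o(1))\,e^{-(1-\delta/2)(t_1+t_2)} .
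$$

The right side exceeds $e^{-t}$ for large $n$, because either $t_1+t_2=0$ and $t\ge1$, or $t_1+t_2=t>\sqrt L$. Since $\eta\in\mathcal F$, the squared error is the excess error. Letting $\delta\to0$ proves the lower bounds for quantiles.

For expectations, take $t=1$. Then $t_1=t_2=0$, so the probability above is $1-o(1)$, and the squared error is nonnegative. ∎

Thus prediction at new covariates costs no more, to first order, than estimation at the observed ones as long as $t\le V\log(n/V)$. Beyond that point it costs an additional $(\sqrt t-\sqrt L)^2/(2n)$, to first order. The theorem is a worst-case statement: particular classes, such as linear ones, allow smaller remainders.

## 5. A technical result

In this section the points $X_1,\dots,X_n$ are fixed. We consider one model and drop the index $k$. As before, $\epsilon\le1/12$, $n\ge1/\epsilon$ and $m=\lceil\epsilon n\rceil$.

**Lemma 5.1.** *Let $S$ be a uniformly random $m$-subset of a set $U$ with $m\le|U|\le n$. Let $\mathcal G$ be a countable family of functions from $U$ to $[0,c]$ that contains a $\tau$-net of cardinality $N$ for the $\ell_1(U)$ distance. Then*

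$$
\mathbb E\sup_{\phi\in\mathcal G}\Big\{\frac\epsilon2\sum_{i\in U}\phi(i)-\sum_{i\in S}\phi(i)\Big\}\le c\log N+\tau .
$$

*Proof.* Maclaurin's inequality and the bound $e^{-x}\le1-x/2$ on $[0,1]$ give

$$
\mathbb E\exp\Big\{-\frac1c\sum_S\phi\Big\}\le\Big(\frac1{|U|}\sum_Ue^{-\phi/c}\Big)^m\le\exp\Big\{-\frac\epsilon{2c}\sum_U\phi\Big\}.
$$

By Jensen's inequality, the expected maximum over the net is at most $c\log N$. The expression in braces in the statement is 1-Lipschitz for $\ell_1(U)$, which accounts for $\tau$. ∎

Put $\gamma=\epsilon^3$. Let $S_1,S_2,S_3$ be disjoint $m$-subsets of $[n]$, and let $T$ be the complement of their union. Let $G_j$ be the minimal $r$-net of $\mathcal F$ for $\rho_{S_j}$, and $G$ the one for $\rho_{S_1\cup S_2\cup S_3}$. All four nets have at most $e^H$ elements. For $f\in\mathcal F$, define probabilities on $G_j$ and on $G_1\times G_2\times G_3$ by

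$$
K_j(u_j\mid f)\propto e^{-\rho_{S_j}(u_j,f)/\gamma},\qquad
K(u\mid f)=\prod_{j=1}^3K_j(u_j\mid f),\qquad
\Pi(u)=\frac1{|G|}\sum_{g\in G}K(u\mid g).
$$

The prior $\Pi$ depends only on the covariates in the three blocks. Recall that $g_u$ is the pointwise median of $u_1,u_2,u_3$.

**Theorem 5.2.** *For every $f\in\mathcal F$ the following hold.*

*(i) For every choice of blocks, $K(\cdot\mid f)\le e^{H+2r/\gamma}\,\Pi$.*

*(ii) If the blocks are chosen uniformly at random and $u$ is then drawn from $K(\cdot\mid f)$,*

$$
\mathbb E\,\rho_T(g_u,f)\le\frac6\epsilon\,(7\gamma H+D+5r).
$$

*Proof.* Choose $g\in G$ with $\sum_j\rho_{S_j}(f,g)\le r$. Apply the triangle inequality to the numerator and to the normalizing constant of $K_j$. This gives

$$
K_j(\cdot\mid f)\le e^{2\rho_{S_j}(f,g)/\gamma}K_j(\cdot\mid g).
$$

Multiplying over $j$ and using $K(\cdot\mid g)\le|G|\,\Pi$ proves (i).

For (ii), the normalizing constant of $K_j(\cdot\mid f)$ is at least $e^{-r/\gamma}$, and the Shannon entropy of this distribution is at most $H$. Hence, for any fixed blocks,

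$$
\sum_{u_j}K_j(u_j\mid f)\,\rho_{S_j}(u_j,f)\le r+\gamma H. \tag{5.1}
$$

Write $e_j(i)=|u_j(X_i)-f(X_i)|$. At each point, two of the three functions are at least as far from $f$ as their median is. By symmetry among the blocks,

$$
\mathbb E\,\rho_T(g_u,f)\le3\,\mathbb E\sum_{i\in U}\min\{e_1(i),e_2(i)\},\qquad U=[n]\setminus S_1. \tag{5.2}
$$

First apply Lemma 5.1 on $[n]$, with $S=S_1$ and $c=1$, to the functions $|g-f|$, $g\in\mathcal F$. With (5.1) this gives

$$
\frac\epsilon2\,\mathbb E\sum_{i\in[n]}e_1(i)\le(r+\gamma H)+H+r\le2(H+r).
$$

Thus the set $I=\{i\in U:e_1(i)>\gamma\}$ satisfies

$$
\epsilon^7\,\mathbb E|I|\le\epsilon^7\,\frac{4(H+r)}{\epsilon\gamma}=4\gamma(H+r). \tag{5.3}
$$

Now condition on $(S_1,u_1)$. Then $I$ is fixed, $S_2$ is a uniform $m$-subset of $U$, and $u_2$ is drawn from $K_2(\cdot\mid f)$. On $U$ we have

$$
\min(e_1,e_2)\le\min(e_2,\gamma)+e_2\mathbf 1_I .
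$$

For the first term, apply Lemma 5.1 with $c=\gamma$ to the functions $\min(|g-f|,\gamma)$. They contain an $r$-net of cardinality at most $e^H$. With (5.1),

$$
\frac\epsilon2\,\mathbb E\sum_U\min(e_2,\gamma)\le(r+\gamma H)+\gamma H+r .
$$

For the second term, apply the lemma with $c=1$ to the functions $|g-f|\mathbf 1_I$. They contain a net of radius $r+\epsilon^7|I|$ and cardinality at most $e^D$. Averaging over $(S_1,u_1)$ and using (5.1) and (5.3),

$$
\frac\epsilon2\,\mathbb E\sum_Ue_2\mathbf 1_I\le(r+\gamma H)+D+r+4\gamma(H+r).
$$

Since $4\gamma\le1$, the last two bounds add up to at most $7\gamma H+D+5r$. Substitution in (5.2) proves (ii). ∎

## References

[S] The source note, on penalized least squares estimation of $\mathbb P\{Y=1\mid X=x\}$ over a sequence of VC-graph classes; see its section on model selection.

Aden-Ali, I., Høgsgaard, M. M., Larsen, K. G. and Zhivotovskiy, N. (2024). Majority-of-three: the simplest optimal learner? arXiv:2403.08831.

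Audibert, J.-Y. (2007). Progressive mixture rules are deviation suboptimal. *NeurIPS*.

Audibert, J.-Y. (2009). Fast learning rates in statistical inference through aggregation. *Ann. Statist.* 37.

Chernov, A. and Vovk, V. (2010). Prediction with advice of unknown number of experts. *UAI*.

Dai, D., Rigollet, P. and Zhang, T. (2012). Deviation optimal learning using greedy Q-aggregation. *Ann. Statist.* 40.

Donoho, D., Johnstone, I., Hoch, J. and Stern, A. (1992). Maximum entropy and the nearly black object. *J. Roy. Statist. Soc. B* 54.

Hanneke, S. and Wang, J. (2026). The optimal information complexity of VC learning. arXiv:2610.10600.

Haussler, D. (1995). Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory A* 69.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58.

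Høgsgaard, M. M., Larsen, K. G. and Zou, L.-Y. (2026). The interplay between interpolation and aggregation in regression: optimal sample complexity. arXiv:2605.29819.

Høgsgaard, M. M., Rebeschini, P. and Wegel, T. (2026). Aggregation with exponential weights is optimal in expectation. arXiv:2607.02247.

Juditsky, A., Rigollet, P. and Tsybakov, A. (2008). Learning by mirror averaging. *Ann. Statist.* 36.

Lecué, G. and Rigollet, P. (2014). Optimal learning with Q-aggregation. *Ann. Statist.* 42.

Liang, T., Rakhlin, A. and Sridharan, K. (2015). Learning with square loss: localization through offset Rademacher complexity. *COLT*.

Lugosi, G. and Nobel, A. (1999). Adaptive model selection using empirical complexities. *Ann. Statist.* 27.

McSherry, F. and Talwar, K. (2007). Mechanism design via differential privacy. *FOCS*.

Rakhlin, A., Sridharan, K. and Tsybakov, A. (2017). Empirical entropy, minimax regret and minimax risk. *Bernoulli* 23.

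Simon, H. U. (2015). An almost optimal PAC algorithm. *COLT*.

van der Hoeven, D., Zhivotovskiy, N. and Cesa-Bianchi, N. (2023). High-probability risk bounds via sequential predictors. arXiv:2308.07588.

Vovk, V. (2007). Defensive forecasting for optimal prediction with expert advice. arXiv:0708.1503.

Wintenberger, O. (2017). Optimal learning with Bernstein online aggregation. *Machine Learning* 106.
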